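# Entropic Causal Inference: Identifiability with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic causal inference learns causal relations between categorical variables from observational data, assuming that mechanisms are generic and that noise has small entropy. Its identifiability theorem for graphs requires that no common cause is hidden. We remove this requirement. For variables with $n$ states and uniformly random mechanisms, we first show that all directed edges are identifiable under any pattern of low-entropy hidden confounders. This needs a support condition on the noise, but no bound on its entropy. We then show that noise entropy at most $(1-\delta)\log n$ makes the confounders themselves identifiable. In particular, every acyclic directed mixed graph is recovered exactly, including pairs joined by both an edge and a confounder. When the confounders have boundedly many states, they may overlap arbitrarily, and we recover the children and the number of states of each. Our algorithm runs in time linear in the joint probability table and needs polynomially many samples. Finally, we show that a single hidden coin can make entropy minimization choose the wrong direction.

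## 1 Introduction

An association between two variables can come from an effect of one on the other, from a hidden common cause, or from both. These explanations predict different responses to an intervention. Telling them apart is a central difficulty of observational science.

Structural causal models (SCMs) record the distinction in a graph. Directed edges stand for direct effects, and bidirected edges stand for hidden confounders (Pearl, 2009). This graph is the input needed to decide whether a causal effect can be computed from observations (Shpitser & Pearl, 2006). Without further assumptions, observations do not determine it. The basic obstacle is the *bow*, in which $X\to Y$ and a hidden variable also causes both $X$ and $Y$. The bow, the edge $X\to Y$, the edge $Y\to X$ and pure confounding can each generate every joint distribution.

*Entropic causal inference* (Kocaoglu et al., 2017a) supplies further assumptions suited to categorical data. Its guarantees hold for most mechanisms when the noise has small entropy. Compton et al. (2022) proved that a graph on a constant number of $n$-state variables is identifiable if each noise term has entropy $o(\log\log n)$ and sufficiently large support. Their theorem assumes *causal sufficiency*, meaning that there are no hidden confounders.

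We show that in this model causal sufficiency can be tested, and that the hidden structure can be learned when it fails. We keep their random mechanisms and constant number of nodes, and we weaken their support condition. Our contributions are:

1. We identify all directed edges under any pattern of hidden confounders, each of entropy up to a small constant times $\log n$. The noise entropy is unrestricted (Theorem 4.3).
2. For noise entropy up to $(1-\delta)\log n$, with any fixed $\delta>0$, we identify the entire graph whenever two variables share at most one confounder. This covers every acyclic directed mixed graph, with any number of bows (Corollary 5.5).
3. For confounders with boundedly many states, we identify every confounding pattern, together with the number of states of each confounder (Corollary 5.5).
4. We show that both minimum-entropy criteria of earlier work can reverse an edge in the presence of one binary confounder (Proposition 6.1). Our algorithm uses different statistics and solves no coupling problem.

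## 2 Related Work

Kocaoglu et al. (2017a) introduced the entropic framework. Compton et al. (2020) proved identifiability for pairs with constant noise entropy and studied robustness to confounding experimentally. Compton et al. (2022) treated causally sufficient graphs. We take from these papers the random mechanism model, the balls-and-bins viewpoint, the use of a plateau of comparable states, and the peeling approach.

The closest result with hidden variables is by Kocaoglu et al. (2020). For two variables, they use common entropy to separate pure confounding from graphs that contain a directed edge. They note that their criterion does not separate the bow from the unconfounded edge. Mazaheri et al. (2023) learn sparse discrete graphs up to Markov equivalence under one global latent class. The survey of Ni (2026) places discrete data with hidden confounding and feedback on its research agenda.

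Conditional independence methods allow hidden variables but return an equivalence class (Spirtes et al., 2000). In linear non-Gaussian models with hidden variables, the causal order is identifiable, although the model in general is not (Hoyer et al., 2008; Salehkaleybar et al., 2020). Exact recovery is known there for bow-free graphs (Wang & Drton, 2023; Liu et al., 2021). Bows can be found with interventions (Kocaoglu et al., 2017b). We know of no earlier result that identifies all mixed graphs on categorical variables from one observational distribution.

Our first statistic applies the variance decomposition of Hoeffding (1948) and Sobol' (1993) to a transform of the probability table. It can be viewed as an instance of independence of cause and mechanism (Janzing & Schölkopf, 2010). Our second statistic uses the fact that the conditionals of an unconfounded effect have nearly equal Rényi entropies. The uniform channel model of Figueiredo & Oliveira (2023) assumes an exact invariance of this kind in order to orient pairs. The collision calculation behind it is standard in hashing (Impagliazzo et al., 1989).

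## 3 Background and Notation

**Causal Graphs with Hidden Confounders:** Let $G$ be a directed acyclic graph on $V=[k]$. Node $v$ has parents $\mathrm{Pa}_v$ and *family* $\mathrm{Fa}_v=\mathrm{Pa}_v\cup\{v\}$. Let $\mathcal A$ be a collection of subsets of $V$, each of size at least two. For each $A\in\mathcal A$ there is a hidden confounder $L_A$ whose children are the nodes of $A$. Write $L=(L_A)_{A\in\mathcal A}$ and $L_v=(L_A)_{A\ni v}$. The observed variables are
$$X_v=f_v(X_{\mathrm{Pa}_v},L_v,E_v)\in[n].$$
The confounders and the noise terms $E_v$ are mutually independent and finitely supported. We write $p$ for the law of $L$, $q_v$ for the law of $E_v$, and $|L_A|$ for the support size of $L_A$.

An *acyclic directed mixed graph* is the case where all $A\in\mathcal A$ have size two, so that each bidirected edge has its own confounder. In general, the connected components of the hypergraph $(V,\mathcal A)$ are called *districts*. The graph $G$ together with the maximal sets of $\mathcal A$ is the *marginal DAG* (Evans, 2016).

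A *row* of $f_v$ is a value $\rho$ of $(X_{\mathrm{Pa}_v},L_v)$. It induces the distribution
$$W_v(y\mid\rho)=\sum_e q_v(e)\,\mathbf 1\{f_v(\rho,e)=y\}.$$
The observed distribution is
$$P(x)=\sum_\ell p(\ell)\prod_{v}W_v(x_v\mid x_{\mathrm{Pa}_v},\ell_v).\tag{1}$$
Our goal is to recover $(G,\mathcal A)$ from it.

**Entropic Causality Framework:** Each $f_v$ is drawn uniformly at random. Thus each pair $(\rho,e)$ is a ball of mass $q_v(e)$, thrown independently into one of $n$ bins. We write $P$ for probabilities within a realized SCM, and $\mathbb E$ for expectation over the mechanisms.

The number of nodes $k$ and the parameters $\delta,R$ below are constants. "With high probability" means with probability $1-n^{-\Omega(1)}$, uniformly over the admissible laws $p$ and $q_v$. We take $n$ sufficiently large, and logarithms are in base two.

We write $H$ for Shannon entropy and $H_2(E_v)=-\log\sum_e q_v(e)^2\le H(E_v)$ for collision entropy. Let $\mathrm{MEC}(Y|X)$ be the least $H(E)$ over representations $Y=f(X,E)$ with $E$ independent of $X$. Earlier work orients a pair by minimizing either $\mathrm{MEC}(Y|X)$ or the total entropy $H(X)+\mathrm{MEC}(Y|X)$.

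**Definition 3.1** (Compton et al., 2022). A variable has *$(\alpha,\beta)$-support* if it has $\alpha$ or more states whose probabilities are each at least $\beta$.

## 4 Identifying Directed Edges without a Bound on Noise Entropy

We work under the following assumption, in which $\eta>0$ is a small constant and $\gamma=n^{-\eta}$.

**Assumption 4.1** (Random mechanisms with hidden confounders).

- (a) The functions $f_v$ are independent and uniformly random.
- (b) Every $E_v$ has $(\gamma n,\gamma/n)$-support.
- (c) The most likely state of every $L_A$ has probability in $[\gamma,1-\gamma]$.

Condition (b) is weaker than the $(\Omega(n),\Omega(\frac1{n\log n}))$-support required by Compton et al. (2022). The lower bound in (c) holds whenever $H(L_A)\le\eta\log n$. The upper bound says that the confounder is not essentially constant. Confounders may have any number of states.

We will learn $G$ from the following oracle.

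**Definition 4.2** (Family oracle). Given $v$ and $S\subseteq V\setminus\{v\}$, a family oracle reports whether some family contains $v$ and is contained in $S\cup\{v\}$.

To implement it, we transform the probability table and measure how much of its variation is explained by the coordinates in $S$:
$$\Phi(x)=\frac1{1+n^kP(x)},\qquad \Gamma(S)=\frac1{n^{|S|}}\sum_{x_S}\Big(\frac1{n^{k-|S|}}\sum_{x_{V\setminus S}}\Phi(x)\Big)^2 .$$

**Theorem 4.3.** For every $k$ there is $\eta>0$ such that, under Assumption 4.1, the test
$$\Gamma(S\cup\{v\})-\Gamma(S)>n^{-1/4}$$
is a family oracle with probability $1-O(n^{-1/3})$.

For a pair $X\to Y$, confounded or not, the theorem says that the average of $\Phi(x,y)$ over $y$ varies with $x$, while its average over $x$ is nearly constant in $y$.

**Proof overview for Theorem 4.3.** The quantity $\Gamma(S)$ is the average of $\Phi(x)\Phi(x')$ over pairs of cells that agree on $S$. In (1), a typical pair of such cells shares the factors of node $v$ exactly when $\mathrm{Fa}_v\subseteq S$. Their other factors are nearly independent. Summing over the hidden state does not change which factors are shared, so $\Gamma(S)$ depends essentially only on the families inside $S$. Because $\Phi$ is bounded, heavy noise states cannot spoil concentration. The support condition then ensures that each additional family raises $\Gamma$ by a detectable amount. The full proof is in Appendix A.

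## 5 Learning Hidden Confounders via Entropic Causality

Suppose now that the nodes are numbered in a topological order of $G$. If $G$ is complete, it can generate every distribution without any confounder. Conditional independence is then of no help in finding $\mathcal A$. We use instead an oracle that counts hidden states.

**Definition 5.1** (Counting oracle). Let $B\subseteq[v-1]$. The confounder $L_A$ is *open at $(v,B)$* if $v\in A$, $\min A<v$ and $A\cap B=\emptyset$. Let
$$N(v,B)=\prod_{L_A\text{ open at }(v,B)}|L_A| .$$
An *$r$-counting oracle* reports whether $N(v,B)\ge r$.

In particular, a $2$-counting oracle reports whether any confounder is open. This is where low noise entropy enters.

**Assumption 5.2** (Low-entropy noise). For a constant $\delta\in(0,1)$, every $v$ satisfies $H_2(E_v)\le(1-\delta)\log n$. The same bound on Shannon entropy suffices.

A *context* for $v$ is a value $z$ of $X_{<v}$ with positive probability. We reweight contexts in favor of those whose coordinates in $B$ were predictable:
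$$\omega_B(z)=P(z)\prod_{u\in B}P(z_u\mid z_{<u}),\qquad \langle h\rangle_B=\frac{\sum_z\omega_B(z)h(z)}{\sum_z\omega_B(z)} .$$
We then compare the Rényi entropies of $X_v$ in each context with a baseline. For integers $j\ge2$, put
$$c_j(z)=\sum_yP(X_v=y\mid z)^j,\qquad \bar c_j=\langle c_j\rangle_{[v-1]},\qquad \hat m_j(z)=\min\{1,c_j(z)/\bar c_j\}.$$

Consider a distribution whose probabilities have power sums $m_1=1,m_2,m_3,\dots$. By Newton's identities, $r$ independent draws from it are pairwise distinct with probability
$$D_r(m_2,\dots,m_r)=\sum_{\sigma\in\mathfrak S_r}\operatorname{sgn}(\sigma)\prod_{\text{cycles }o\text{ of }\sigma}m_{|o|}.$$
For example, $D_2=1-m_2$ and $D_3=1-3m_2+2m_3$. Our statistic is
$$J_r(v,B)=\big\langle D_r(\hat m_2,\dots,\hat m_r)\big\rangle_B .$$

**Theorem 5.3.** For all $k$, $\delta$ and $R\ge2$ there is $\eta>0$ such that, under Assumptions 4.1 and 5.2, the following hold with high probability.

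- (a) The test $J_2(v,B)>n^{-\delta/2}$ is a $2$-counting oracle.
- (b) If every state of every confounder has probability at least $\gamma$, then the test $J_r(v,B)>n^{-\delta/2}$ is an $r$-counting oracle for all $2\le r\le R$.

For a pair $X\to Y$, part (a) says that a confounder is present exactly when $Y$ is noticeably more predictable after the likelier values of $X$.

**Proof overview for Theorem 5.3.** The mechanism $f_v$ hashes $(L_v,E_v)$ into $n$ bins. Below entropy $\log n$, hashing nearly preserves power sums. So $c_j(z)$ reveals, up to a factor that does not depend on $z$, the $j$-th power sum of the posterior of $L_v$.

The weights let us steer this posterior. At a node $u\in B$, they square the conditional probability. This amounts to asking two independent draws of $X_u$ to collide. Almost all collisions come from the same ball, so the posterior of $L_u$ collapses to a point. We say that $L_u$ is *pinned*. At a node outside $B$, the support condition makes different rows overlap, so some uncertainty about the confounders survives.

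Consequently, among the confounders that $v$ shares with earlier nodes, exactly the open ones remain uncertain. Pinning all earlier nodes determines the unknown factor. The statistic $J_r$ then approximates the probability that $r$ draws from the posterior are distinct. This probability is negligible exactly when fewer than $r$ states remain. The full proof is in Appendix B.

### 5.1 Peeling Algorithm for Learning Graphs with Confounders

The algorithm first peels off nodes whose parents have all been found. It then looks for minimal sets of earlier nodes that leave a confounder open when they are not pinned.

> **Algorithm 1: Learning graphs with hidden confounders**
>
> 1. Start with an empty list $\mathcal T$.
> 2. While some node is missing from $\mathcal T$:
>    - Take the smallest $v\notin\mathcal T$ for which the family oracle accepts $(v,\mathcal T)$.
>    - For each $u\in\mathcal T$, add $u\to v$ if the family oracle rejects $(v,\mathcal T\setminus\{u\})$.
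>    - Append $v$ to $\mathcal T$.
> 3. Renumber the nodes in the order $\mathcal T$.
> 4. For each $v$ and each inclusion-minimal $T\subseteq[v-1]$ with $N(v,[v-1]\setminus T)\ge2$, record the set $T\cup\{v\}$.
> 5. Output the directed edges and the collection $\hat{\mathcal A}$ of inclusion-maximal recorded sets.

**Theorem 5.4.** Suppose the oracles are correct.

- (i) Algorithm 1 outputs $G$, and $\hat{\mathcal A}$ has the same districts as $\mathcal A$.
- (ii) If any two nodes share at most one confounder, then $\hat{\mathcal A}=\mathcal A$.
- (iii) If every $L_v$ has at most $R$ states, then the $r$-counting oracles for $2\le r\le R$ determine $\mathcal A$ and every $|L_A|$, by formula (8) in Appendix C.

Combining the three theorems gives our main result.

**Corollary 5.5** (Identifiability with hidden confounders). For all $k$, $\delta$ and $R\ge2$ there is $\eta>0$ such that, under Assumption 4.1, the following are recovered from the observed distribution with high probability.

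1. The directed graph $G$.
2. Under Assumption 5.2, the districts. In particular, we learn whether causal sufficiency holds.
3. Under Assumption 5.2, the whole structure $(G,\mathcal A)$, if any two nodes share at most one confounder. This includes all acyclic directed mixed graphs.
4. Under Assumption 5.2, the whole structure $(G,\mathcal A)$ and all sizes $|L_A|$, for arbitrary $\mathcal A$, if every $L_v$ has at most $R$ states and every state of every $L_A$ has probability at least $\gamma$.

The computation takes $O(n^k)$ arithmetic operations. The conclusions also hold for the empirical distribution of $n^{k+1}$ independent samples in item 1, and of $n^{3k+4R+4}$ samples in items 2–4. Items 2 and 3 need only $R=2$.

For unrestricted mechanisms, Ansanelli et al. (2024) show that the marginal DAG is all that can be learned about the structure by observing and intervening on the visible variables. In the settings of items 3 and 4, observation alone recovers it.

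## 6 Limits of the Framework

Compton et al. (2022) ask when the true model is the one that generates the distribution with the least randomness. One hidden bit can make a wrong orientation strictly cheaper than the right one.

**Proposition 6.1.** Fix $\eta\in(0,1/2)$. Let $X=f_X(L,E_X)$ and $Y=f_Y(X,L,E_Y)$, with uniformly random mechanisms. Let $L$ be a fair coin, let $E_X$ be uniform on $n$ states, and let $E_Y$ be uniform on $\lceil n^{1-\eta}\rceil$ states. With high probability,
$$\mathrm{MEC}(X|Y)<\mathrm{MEC}(Y|X)-\tfrac13\quad\text{and}\quad H(Y)+\mathrm{MEC}(X|Y)<H(X)+\mathrm{MEC}(Y|X)-\tfrac13 .$$

This example has a high-entropy source and lies outside Assumption 5.2. It satisfies Assumption 4.1, so for small $\eta$ Algorithm 1 orients it correctly.

Some support condition is necessary for any method.

**Proposition 6.2.** Consider the same bow, with $E_X$ having at most $m$ states and $E_Y$ arbitrary. It can be coupled with an unconfounded random model $X\to Y$ so that their observed distributions are equal with probability at least $1-2m^2/n$.

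Some limit on the confounders is also necessary. Suppose one confounder points to all nodes and is uniform on $m$ states. As $m\to\infty$ with $n$ fixed, the law of large numbers makes (1) converge to the uniform distribution, whatever $G$ is. So no sample size depending only on $n$ can suffice.

## 7 Conclusion

We have shown that the entropic model identifies causal graphs without causal sufficiency. The two ingredients of the model play different roles. Random mechanisms with sufficient support determine the directed edges, and low noise entropy then exposes the confounders.

Several questions remain open. When confounders both have unboundedly many states and share two or more children, we recover $G$ and the districts, but have not shown that $\mathcal A$ is identifiable. Our hidden variables have no parents. This is the standard form of a latent structure, but a hidden mediator with its own random mechanism induces a different law on mechanisms, which we do not treat. Finally, our guarantees are asymptotic in $n$, the sample bounds are not optimized, and we have not evaluated the algorithm experimentally.

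## References

Ansanelli, M. M., Wolfe, E., and Spekkens, R. W. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

Compton, S., Kocaoglu, M., Greenewald, K., and Katz, D. Entropic causal inference: Identifiability and finite sample results. *NeurIPS*, 2020.

Compton, S., Greenewald, K., Katz, D., and Kocaoglu, M. Entropic causal inference: Graph identifiability. *ICML*, 2022. arXiv:2509.16463.

Evans, R. J. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.

Figueiredo, M. A. T. and Oliveira, C. A. Distinguishing cause from effect on categorical data: The uniform channel model. *CLeaR*, 2023.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 2008.

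Impagliazzo, R., Levin, L. A., and Luby, M. Pseudo-random generation from one-way functions. *STOC*, 1989.

Janzing, D. and Schölkopf, B. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 2010.

Kocaoglu, M., Dimakis, A. G., Vishwanath, S., and Hassibi, B. Entropic causal inference. *AAAI*, 2017a.

Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017b.

Kocaoglu, M., Shakkottai, S., Dimakis, A. G., Caramanis, C., and Vishwanath, S. Applications of common entropy for causal inference. *NeurIPS*, 2020.

Liu, Y., Robeva, E., and Wang, H. Learning linear non-Gaussian graphical models with multidirected edges. *Journal of Causal Inference*, 2021.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. Causal discovery under latent class confounding. arXiv preprint, 2023.

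McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Ni, Y. Causal discovery beyond conditional independence: Identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543, 2026.

Pearl, J. *Causality*. Cambridge University Press, 2009.

Salehkaleybar, S., Ghassami, A., Kiyavash, N., and Zhang, K. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

Sobol', I. M. Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments*, 1993.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Wang, Y. S. and Drton, M. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 2023.

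## Appendix A: Proof of Theorem 4.3

### A.1 Proof Outline

We define an idealized cell of the table in terms of independent Bernoulli variables. Lemma A.1 shows that $\Gamma(S)$ is close to a quantity that depends only on the set
$$F(S)=\{v:\mathrm{Fa}_v\subseteq S\}.$$
Lemma A.2 shows that this quantity grows noticeably whenever $F(S)$ grows.

### A.2 Complete Proof

**Choosing a plateau.** Fewer than $\gamma n/2$ states of $E_v$ have probability above $2/(\gamma n)$. By Assumption 4.1(b), there is therefore a set $M_v$ of states with
$$\gamma n/2\le|M_v|\le n,\qquad \gamma\le nq_v(e)\le2/\gamma\quad\text{for all }e\in M_v.\tag{2}$$
In particular, $q_v(M_v)\ge\gamma^2/2$. Let $\ell^*$ be a most likely value of $L$. By Assumption 4.1(c), $p(\ell^*)\ge\gamma^{|\mathcal A|}$. We use $M_v$ and $\ell^*$ in Appendix B as well.

**An idealized cell.** Take independent Bernoulli$(1/n)$ variables $\beta_{v,a,e}$, where $a$ ranges over the values of $L_v$ and $e$ over those of $E_v$. Put
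$$\xi_v(a)=n\sum_eq_v(e)\beta_{v,a,e},\qquad \tau=\sum_\ell p(\ell)\prod_v\xi_v(\ell_v),\qquad \phi=\frac1{1+\tau}.$$
For $F\subseteq V$, let $\beta_F$ collect the variables of the nodes in $F$, and let
$$g(F)=\mathbb E\big[\mathbb E[\phi\mid\beta_F]^2\big].$$
Equivalently, $g(F)=\mathbb E[\phi\phi']$, where $\phi'$ is computed after resampling all variables outside $\beta_F$.

**Lemma A.1** (Concentration). For every $S$, we have $\mathbb E\big[(\Gamma(S)-g(F(S)))^2\big]=O(1/n)$.

*Proof.* Replace all indicators $\mathbf 1\{f_v(\rho,e)=y\}$ by mutually independent Bernoulli$(1/n)$ variables. Denote the resulting versions of $W_v,P,\Phi$ by $\tilde W_v,\tilde P,\tilde\Phi$.

Fix any four cells $x^1,\dots,x^4$. For each ball $(\rho,e)$ of node $v$, only the $t\le4$ distinct bins among $x^1_v,\dots,x^4_v$ matter.

- The true vector of indicators on these bins is zero with probability $1-t/n$. It equals each unit vector with probability $1/n$.
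- The independent vector is zero with probability at least $1-t/n$. It equals each unit vector with probability at least $1/n-(t-1)/n^2$.

Their total variation distance is thus at most $12/n^2$. Couple them optimally, independently for all balls. For each relevant bin $y$,
$$\mathbb E\,|nW_v(y\mid\rho)-n\tilde W_v(y\mid\rho)|\le12/n .$$
The factors $nW_v$ and $n\tilde W_v$ are nonnegative, have mean one, and are independent across $v$. Telescoping the product in (1) gives $\mathbb E|n^kP(x^i)-n^k\tilde P(x^i)|\le12k/n$. The map $s\mapsto1/(1+s)$ is $1$-Lipschitz on $[0,\infty)$ and takes values in $[0,1]$. Hence replacing $\Phi$ by $\tilde\Phi$ changes the expected product of up to four entries by $O(1/n)$.

Now $\Gamma(S)$ is the average of $\Phi(x)\Phi(x')$ over pairs with $x_S=x'_S$. All but an $O(1/n)$ fraction of these pairs differ in every coordinate outside $S$. For such a pair, consider the vectors
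$$\big(n\tilde W_v(x_v\mid x_{\mathrm{Pa}_v},a)\big)_a\quad\text{and}\quad\big(n\tilde W_v(x'_v\mid x'_{\mathrm{Pa}_v},a)\big)_a .$$
Both have the law of $(\xi_v(a))_a$. They are equal if $v\in F(S)$, and otherwise they use disjoint sets of Bernoulli variables. So $\mathbb E[\tilde\Phi(x)\tilde\Phi(x')]=g(F(S))$, which gives $\mathbb E\,\Gamma(S)=g(F(S))+O(1/n)$.

Likewise, $\Gamma(S)^2$ is an average over two independently chosen pairs. Apart from an $O(1/n)$ fraction of choices, the two pairs use different bins at every node, so their products in $\tilde\Phi$ are independent. Hence $\mathbb E\,\Gamma(S)^2=g(F(S))^2+O(1/n)$. The two moment estimates prove the lemma. ∎

**Lemma A.2** (Every node contributes). If $v\notin F$, then $g(F\cup\{v\})-g(F)=\Omega(\gamma^{C_1})$, where $C_1=8k+2^{k+1}$.

*Proof.* The difference is the squared $L^2$ norm of $\mathbb E[\phi\mid\beta_{F\cup\{v\}}]-\mathbb E[\phi\mid\beta_F]$. For $e\in M_v$, abbreviate $\beta_e=\beta_{v,\ell^*_v,e}$ and put
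$$d_e=\mathbb E[\phi\mid\beta_e=0]-\mathbb E[\phi\mid\beta_e=1].$$
The standardized variables $\beta_e$ are orthonormal, are functions of $\beta_{F\cup\{v\}}$, and are independent of $\beta_F$. Bessel's inequality gives
$$g(F\cup\{v\})-g(F)\ge\frac1n\Big(1-\frac1n\Big)\sum_{e\in M_v}d_e^2.\tag{3}$$

Fix $e\in M_v$, and let $\tau_0\le\tau_1$ be the values of $\tau$ with $\beta_e$ set to $0$ and to $1$. Then $d_e\ge\mathbb E[(\tau_1-\tau_0)(1+\tau_1)^{-2}]$. Keeping only the term $\ell^*$ and the plateau states,
$$\tau_1-\tau_0\ge\gamma\,p(\ell^*)\prod_{u\ne v}\ \sum_{e_u\in M_u}nq_u(e_u)\beta_{u,\ell^*_u,e_u}.$$
Expanding the product yields
$$d_e\ge\gamma\,p(\ell^*)\sum_{(e_u)_{u\neq v}}\Big(\prod_{u\ne v}q_u(e_u)\Big)\,\mathbb E\big[(1+\tau_1)^{-2}\,\big|\,\beta_{u,\ell^*_u,e_u}=1\text{ for all }u\ne v\big].$$
Under this conditioning, and with $\beta_e=1$, the vectors $\xi_u$ remain independent. By (2), their entries have mean at most $1+2/\gamma\le3/\gamma$. So the conditional mean of $\tau_1$ is at most $(3/\gamma)^k$, and Jensen's inequality gives
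$$d_e\ge\gamma^{1+|\mathcal A|}(\gamma^2/2)^{k-1}\cdot\tfrac14(\gamma/3)^{2k}.$$
Substitute this in (3), and use $|M_v|\ge\gamma n/2$ and $|\mathcal A|\le2^k$. ∎

**Concluding the proof.** Take $\eta\le1/(5C_1)$. By Lemma A.1 and Markov's inequality, with probability $1-O(n^{-1/3})$ we have $|\Gamma(S)-g(F(S))|\le n^{-1/3}$ for all $S$.

The family oracle should accept $(v,S)$ exactly when $F(S\cup\{v\})$ strictly contains $F(S)$. In that case, Lemma A.2 gives $\Gamma(S\cup\{v\})-\Gamma(S)=\Omega(n^{-1/5})$. Otherwise the difference is at most $2n^{-1/3}$. The threshold $n^{-1/4}$ separates the two cases. ∎

## Appendix B: Proof of Theorem 5.3

### B.1 Proof Outline

Lemma B.1 relates observed power sums to the posterior of the confounders. Lemma B.2 shows that confounders with a child in $B$ are pinned. Lemmas B.3 and B.4 show that uncertainty about the others survives. We reveal the mechanisms one node at a time. No independence between different contexts is needed, so the argument applies to every graph $G$.

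### B.2 Complete Proof

**Notation.** Fix $v$ and $B\subseteq[v-1]$. Put
$$\kappa_{u,j}=\sum_eq_u(e)^j,\qquad \kappa_u=\kappa_{u,2}\ge n^{\delta-1},\qquad \Lambda=\prod_{u\in B}\kappa_u .$$
For a value $z$ of $X_{<u}$ with positive probability, let $\mu_z$ be the law of $L$ given $X_{<u}=z$. Extend the weights to these prefixes by
$$\omega(z)=P(z)\prod_{w\in B,\ w<u}P(z_w\mid z_{<w}).$$
Both $\mu_z$ and $\omega(z)$ depend only on $f_1,\dots,f_{u-1}$. We write $\mathbb E_u$ for expectation over $f_u$ with these mechanisms fixed.

For such a prefix, let $W_a=W_u(\cdot\mid z_{\mathrm{Pa}_u},a)$ and $P_z=P(X_u=\cdot\mid z)$. Let $zy$ denote the prefix extended by $y$. Then
$$P_z(y)\mu_{zy}(\ell)=\mu_z(\ell)W_{\ell_u}(y),\qquad \omega(zy)=\begin{cases}\omega(z)P_z(y)^2,&u\in B,\\ \omega(z)P_z(y),&u\notin B.\end{cases}\tag{4}$$
All sums omit prefixes of probability zero. An unqualified $\sum_z$ runs over the contexts for $v$.

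**Reading the posterior from the observed conditional.**

**Lemma B.1** (Hashing). For a prefix $z$ of length $u-1$ and a fixed integer $j\ge2$,
$$\sum_yP_z(y)^j=\kappa_{u,j}\Big(\sum_a\mu_z(L_u=a)^j+\Delta_j(z)\Big),$$
where $\Delta_j(z)\ge0$ and $\mathbb E_u\Delta_j(z)=O(n^{-\delta})$.

*Proof.* The distribution $P_z$ is obtained by throwing balls $(a,e)$ of mass $\mu_z(L_u=a)q_u(e)$ independently into $n$ bins. The left side sums the product of the masses over all $j$-tuples of balls that lie in a common bin. Constant tuples give the main term.

Group the other tuples by their pattern of equalities. Suppose a pattern has $s\ge2$ blocks, of sizes $j_1,\dots,j_s$. Its $s$ distinct balls share a bin with probability $n^{1-s}$. So its expected contribution is at most $n^{1-s}\prod_i\kappa_{u,j_i}$.

For $i\ge2$, the number $\kappa_{u,i}^{1/(i-1)}$ is the $L^{i-1}$ norm of the random variable $q_u(E_u)$, and is therefore nondecreasing in $i$. Put $\lambda=\kappa_{u,j}^{1/(j-1)}$. Then $\lambda\ge\kappa_u\ge n^{\delta-1}$, and $\kappa_{u,i}\le\lambda^{i-1}$ for $1\le i\le j$. The contribution is at most
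$$n^{1-s}\lambda^{j-s}=\kappa_{u,j}(n\lambda)^{1-s}\le\kappa_{u,j}n^{-\delta}.$$
There are $O(1)$ patterns. ∎

**Pinning the confounders that meet $B$.** Let $I_w(z)=1-\sum_a\mu_z(L_w=a)^2$. This is the probability that two independent draws from $\mu_z$ disagree on $L_w$.

**Lemma B.2** (Pinning). We have $\mathbb E\sum_z\omega(z)\le2^k\Lambda$. For every $w\in B$,
$$\mathbb E\sum_z\omega(z)I_w(z)\le2^kn^{-\delta}\Lambda .$$

*Proof.* Let $h$ be the constant $1$ or the function $I_w$. In both cases $h(z)=\sum_{\ell,\ell'}\mu_z(\ell)\mu_z(\ell')\chi(\ell,\ell')$, where $\chi=1$ or $\chi=\mathbf 1\{\ell_w\ne\ell'_w\}$, respectively. Fix a prefix $z$ of length $u-1$, with $u<v$.

Suppose $u\notin B$. The function $h$ is concave in the posterior, and $\sum_yP_z(y)\mu_{zy}=\mu_z$. Hence $\sum_y\omega(zy)h(zy)\le\omega(z)h(z)$.

Suppose $u\in B$. By (4),
$$\sum_y\omega(zy)h(zy)=\omega(z)\sum_{\ell,\ell'}\mu_z(\ell)\mu_z(\ell')\chi(\ell,\ell')\sum_yW_{\ell_u}(y)W_{\ell'_u}(y).$$
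The inner sum has expectation $1/n$ if $\ell_u\ne\ell'_u$. Otherwise its expectation is at most $\kappa_u+1/n\le2\kappa_u$. So the left side has expectation at most $2\kappa_u\,\omega(z)h(z)$. If $h=I_w$ and $u=w$, only the first case occurs, and the factor $2\kappa_u$ improves to $1/n\le n^{-\delta}\kappa_u$.

Multiply these bounds over $u=1,\dots,v-1$, starting from $\omega h\le1$ at the empty prefix. ∎

**Preserving uncertainty about the other confounders.** We use McDiarmid's (1989) inequality. Suppose a function of $s$ independent variables changes by at most $1$ when one variable changes. Then it falls below its mean by $t$ with probability at most $\exp(-2t^2/s)$.

**Lemma B.3** (Overlap). Suppose $r\le R$ and $\eta\le1/(4R)$. Fix a prefix of length $u-1$. Let $Q_i=\sum_a\nu_i(a)W_a$ for $i\in[r]$, where the distributions $\nu_i$ do not depend on $f_u$. With probability at least $1-2/n$ over $f_u$,
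$$\sum_y\min_iQ_i(y)\ge(\gamma/4)^{r+1}.$$

*Proof.* For a tuple $\mathbf a=(a_1,\dots,a_r)$, let $K_{\mathbf a}$ count the bins that receive, for every $i$, some ball $(a_i,e)$ with $e\in M_u$. By (2),
$$\sum_y\min_iW_{a_i}(y)\ge\gamma K_{\mathbf a}/n .$$
The plateau balls of one row hit a given bin with probability at least $1-\exp(-\gamma/2)\ge\gamma/4$. Distinct rows are independent, and repeated rows impose no further condition. So $\mathbb E_uK_{\mathbf a}\ge n(\gamma/4)^r$.

The count depends on at most $rn$ balls, and moving one ball changes it by at most one. Therefore $K_{\mathbf a}\ge\frac n2(\gamma/4)^r$, except with probability at most $\exp(-n(\gamma/4)^{2r}/(2r))\le1/n$. By Markov's inequality, with probability at least $1-2/n$ this bound holds on a set of tuples of measure at least $1/2$ under $\nu=\nu_1\otimes\dots\otimes\nu_r$. The lemma follows because
$$\min_iQ_i(y)\ge\sum_{\mathbf a}\nu(\mathbf a)\min_iW_{a_i}(y).\qquad∎$$

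**Lemma B.4** (Survival). Suppose $2\le r\le R$ and $\eta\le1/(4R)$. Let $\mathcal E_1,\dots,\mathcal E_r$ be fixed sets of values of $L$, not necessarily distinct, with $p(\mathcal E_i)\ge\gamma^{|\mathcal A|}$. Suppose that $L_u$ is constant on $\bigcup_i\mathcal E_i$ for each $u\in B$. Put $\theta(z)=\min_i\mu_z(\mathcal E_i)$. With probability $1-O(n^{-\delta})$,
$$\sum_z\omega(z)\theta(z)^r=\Omega(\gamma^{C_2}\Lambda),\qquad\text{where }C_2=R2^k+kR(R+1).$$

*Proof.* Fix $f_1,\dots,f_{u-1}$ and a prefix $z$ of length $u-1$ with $\theta(z)>0$. Let $Q_i$ be the law of $X_u$ given $X_{<u}=z$ and $L\in\mathcal E_i$. Its support lies in that of $P_z$. By (4),
$$\theta(zy)\ge\theta(z)\min_iQ_i(y)/P_z(y).$$

Suppose $u\notin B$. Jensen's inequality and Lemma B.3 give, with probability at least $1-2/n$,
$$\sum_y\omega(zy)\theta(zy)^r\ge\omega(z)\theta(z)^r\Big(\sum_y\min_iQ_i(y)\Big)^r\ge(\gamma/4)^{r(r+1)}\,\omega(z)\theta(z)^r.\tag{5}$$

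Suppose $u\in B$. Then all $Q_i$ equal a single row distribution $W$, and $\|W\|_2^2\ge\kappa_u$. By Lemma B.1 and Markov's inequality, $\|P_z\|_2^2\le2\kappa_u$ with probability $1-O(n^{-\delta})$. Apply Jensen's inequality to $t\mapsto t^{r/2}$, with weights $P_z(y)^2/\|P_z\|_2^2$. This gives
$$\sum_yP_z(y)^2\Big(\frac{W(y)}{P_z(y)}\Big)^r\ge\|W\|_2^r\,\|P_z\|_2^{2-r}\ge2^{1-r/2}\kappa_u .$$
Consequently,
$$\sum_y\omega(zy)\theta(zy)^r\ge2^{1-r/2}\kappa_u\,\omega(z)\theta(z)^r.\tag{6}$$

Call $z$ *bad* if the applicable bound (5) or (6) fails. The values $\omega(z)\theta(z)^r$ do not depend on $f_u$. So the expected fraction of their total carried by bad prefixes is $O(n^{-\delta})$. With probability $1-O(n^{-\delta})$, this fraction is at most one half. The total at length $u$ is then at least the total at length $u-1$, multiplied by half the factor in (5) or (6).

The total at the empty prefix is at least $\gamma^{r|\mathcal A|}$. Multiplying over $u<v$ proves the lemma. ∎

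**Collecting the estimates.** Put $\varepsilon=\delta/10$ and take $\eta\le\varepsilon/(2C_2)$. This also ensures $\eta\le1/(4R)$. Each estimate below fails with probability $O(n^{-\varepsilon})$. There are only $O(1)$ of them over all $v,B,w,j,r$, so with high probability they hold together.

Lemma B.4 with $\mathcal E_1=\mathcal E_2=\{\ell^*\}$ bounds $\sum_z\omega(z)$ from below. Lemma B.2 and Markov's inequality give upper bounds. We obtain
$$n^{-\varepsilon}\Lambda\le\sum_z\omega(z)\le n^{\varepsilon}\Lambda,\qquad \langle I_w\rangle_B\le n^{2\varepsilon-\delta}\quad(w\in B).$$
The weights do not depend on $f_v$. So Lemma B.1 with $u=v$ and Markov's inequality give $\langle\Delta_j\rangle_B\le n^{\varepsilon-\delta}$ for $2\le j\le R$.

**Calibrating the statistic.** Split $L_v$ into $L^{\mathrm{old}}$, the confounders with $\min A<v$, and $L^{\mathrm{new}}$, those with $\min A=v$. The variable $L^{\mathrm{new}}$ is independent of $(X_{<v},L^{\mathrm{old}})$. Put
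$$m_j(z)=\sum_a\mu_z(L^{\mathrm{old}}=a)^j,\qquad \pi_j=\sum_aP(L^{\mathrm{new}}=a)^j\ge\gamma^{R|\mathcal A|}\ge n^{-\varepsilon}.$$
Lemma B.1 now reads
$$c_j(z)=\kappa_{v,j}\pi_j\big(m_j(z)+\Delta_j(z)/\pi_j\big),\qquad\text{with }\langle\Delta_j/\pi_j\rangle_B\le n^{2\varepsilon-\delta}.$$

Every old confounder is a component of $L_w$ for some $w<v$. A union bound gives $1-m_j\le(j-1)\sum_{w<v}I_w$. Taking $B=[v-1]$, we get
$$\bar c_j=\kappa_{v,j}\pi_j\big(1+O(n^{2\varepsilon-\delta})\big).$$
Since $m_j\le1$, truncation at $1$ can only reduce the error. Hence $\langle|\hat m_j-m_j|\rangle_B=O(n^{2\varepsilon-\delta})$ for every $B$. The polynomial $D_r$ is Lipschitz on the unit cube, so
$$J_r(v,B)=\big\langle D_r(m_2,\dots,m_r)\big\rangle_B+O(n^{-4\delta/5}).\tag{7}$$
The quantity being averaged is the probability that $r$ independent draws from $\mu_z$ have pairwise distinct values of $L^{\mathrm{old}}$.

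**The case $N(v,B)<r$.** Every old confounder is either open or a component of some $L_w$ with $w\in B$. If $r$ draws agree on all these $L_w$, they take at most $N(v,B)<r$ values of $L^{\mathrm{old}}$. Hence
$$D_r(m_2,\dots,m_r)\le(r-1)\sum_{w\in B}I_w ,$$
and (7) gives $J_r(v,B)=O(n^{-4\delta/5})$.

**The case $N(v,B)\ge r$.** We choose the sets for Lemma B.4 as follows.

- In part (a), $r=2$ and some $L_A$ is open. Let $\mathcal E_1=\{\ell^*\}$. Let $\mathcal E_2$ consist of the values that differ from $\ell^*$ at $A$ and nowhere else.
- In part (b), let $\mathcal E_1,\dots,\mathcal E_r$ be distinct singletons that agree with $\ell^*$ outside the open confounders.

Each set has probability at least $\gamma^{|\mathcal A|}$, by Assumption 4.1(c) in part (a) and by hypothesis in part (b). Open confounders have no child in $B$, so Lemma B.4 applies and gives $\langle\theta^r\rangle_B\ge n^{-2\varepsilon}$.

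Values from different sets $\mathcal E_i$ differ on $L^{\mathrm{old}}$, so $D_r(m_2,\dots,m_r)\ge\theta^r$. By (7), $J_r(v,B)\ge\frac12n^{-\delta/5}$.

The threshold $n^{-\delta/2}$ separates the two cases. ∎

## Appendix C: Proofs of Theorem 5.4 and Corollary 5.5

### C.1 Proof of Theorem 5.4

**Directed edges.** Suppose $\mathcal T$ contains the parents of all its members, as it does initially. Let $v\notin\mathcal T$ and $S\subseteq\mathcal T$. A family inside $S\cup\{v\}$ belongs to $v$ or to a node of $\mathcal T$. Families of the second kind do not contain $v$. So the oracle accepts $(v,S)$ exactly when $\mathrm{Pa}_v\subseteq S$.

By acyclicity, some remaining node has all its parents in $\mathcal T$. Step 2 therefore finds such a node, finds exactly its parents, and preserves the property of $\mathcal T$. The final list is a topological order.

**Districts.** Call a nonempty set $A\cap[v-1]$, with $v\in A\in\mathcal A$, a *trace at $v$*. We have $N(v,[v-1]\setminus T)\ge2$ exactly when $T$ contains a trace at $v$. So Step 4 records $T\cup\{v\}$ precisely for the minimal traces $T$. In particular, each recorded set lies inside a member of $\mathcal A$.

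Conversely, we show by induction on $v$ that each $A\cap[v]$ lies in one component of the recorded hypergraph. This needs an argument only when $A\cap[v-1]$ is a trace at $v$. That trace lies in one component by induction. It also contains a minimal trace, which is recorded together with $v$. Discarding nonmaximal sets does not change the components, so (i) follows.

**At most one confounder per pair.** The traces at $v$ are now pairwise disjoint, so all of them are minimal. The recorded sets are thus the initial segments, of size at least two, of the members of $\mathcal A$. No member of $\mathcal A$ contains another. Hence the maximal recorded sets are exactly the members of $\mathcal A$, which proves (ii).

**Bounded confounders.** Here $N(v,B)\le R$, so the oracles determine $N(v,B)$ exactly. For a nonempty $T\subseteq[v-1]$, put
$$b(T\cup\{v\})=\sum_{A\in\mathcal A:\ A\cap[v]=T\cup\{v\}}\log|L_A| .$$
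For $U\subseteq[v-1]$, the definition of $N$ gives
$$\log N(v,[v-1]\setminus U)=\sum_{\emptyset\ne T\subseteq U}b(T\cup\{v\}).$$
Möbius inversion recovers $b$. Moreover, a set with initial segment $A$ either equals $A$ or has a unique next element $w>\max A$. Therefore
$$\begin{aligned}b(T\cup\{v\})&=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\log N(v,[v-1]\setminus U),\\ \log|L_A|&=b(A)-\sum_{w>\max A}b(A\cup\{w\}).\end{aligned}\tag{8}$$
The second identity holds for every $A$ of size at least two, if we read $|L_A|=1$ for $A\notin\mathcal A$. This proves (iii). ∎

### C.2 Proof of Corollary 5.5

**The exact distribution.** Take $\eta$ small enough for both Appendix A and Appendix B. When the family oracle is correct, the order found in Step 2 is a fixed function of $G$. Apply Theorem 5.3 to that order, and then apply Theorem 5.4. There are $O(1)$ statistics, and each takes $O(n^k)$ arithmetic operations.

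**Samples for the directed edges.** Let $\hat P$ be the empirical distribution of $s$ samples, and put $\zeta=\|\hat P-P\|_1$. By Cauchy–Schwarz, $\zeta$ has mean at most $\sqrt{n^k/s}$.

Replacing $P$ by $\hat P$ changes $\Phi$ by at most $\zeta$ on average over the cells. So it changes each $\Gamma(S)$ by at most $2\zeta$. For $s=n^{k+1}$, we have $\zeta\le n^{-1/3}$ with high probability. This is within the margins of Appendix A.

**Samples for the confounders.** Define conditionals arbitrarily on null prefixes. For each $u$, the triangle inequality gives
$$\sum_{z\in[n]^{u-1}}P(z)\,\|\hat P_z-P_z\|_1\le2\zeta .$$
Consider a sum $\sum_zP(z)h(z)$, where $h$ is bounded by $K$ and is $K$-Lipschitz in each of the conditional distributions along $z$. When $P$ is replaced by $\hat P$ throughout, this sum changes by $O(K\zeta)$.

For any distribution, $\sum_z\omega_B(z)\ge n^{-k}$, because $\|P_z\|_2^2\ge1/n$. Also $c_j\ge n^{1-j}$, so $\bar c_j\ge n^{-R}$. It follows that $\bar c_j$ changes by $O(n^k\zeta)$, and $1/\bar c_j$ changes by $O(n^{k+2R}\zeta)$. With $\bar c_j$ held fixed, $\hat m_j$ is $O(n^R)$-Lipschitz in $P_z$. Altogether, $J_r(v,B)$ changes by $O(n^{k+2R}\zeta)$.

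For $s=n^{3k+4R+4}$, this change is $O(1/n)$ with probability at least $1-1/n$. This is within the margins of Appendix B. ∎

## Appendix D: Counterexamples

### D.1 Proof of Proposition 6.1

Put $m=\lceil n^{1-\eta}\rceil$. Let $d_{x\ell}$ be the number of states of $E_X$ that $f_X(\ell,\cdot)$ maps to $x$, so that $P(X=x,L=\ell)=d_{x\ell}/(2n)$. A binomial tail bound and McDiarmid's inequality show that, with high probability:

- all $d_{x\ell}$ are at most $\log n$;
- some $x_0$ has $d_{x_00}=d_{x_01}=1$;
- the values of $X$ that determine $L$ have total probability at least $1/e-o(1)$.

The last fact gives $H(L|X)\le1-1/e+o(1)$. Fix such an $f_X$.

**The true direction.** Given $X=x_0$, the law of $Y$ comes from $2m$ balls of equal mass. Its collision probability is $1/(2m)$ plus a nonnegative term of mean at most $1/n$. By Markov's inequality, this term is $o(1/m)$ with high probability. Therefore
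$$\mathrm{MEC}(Y|X)\ge H(Y\mid X=x_0)\ge\log m+1-o(1).\tag{9}$$

**The reverse direction.** Say that a pair $(x,\ell)$ has *type* $j$ if $d_{x\ell}=j\ge1$. Each such pair contributes $m$ balls of mass $j/(2nm)$ to the bins of $Y$. Let $t_j$ count the pairs of type $j$, so that $\sum_jjt_j=2n$.

By Bernstein's inequality, with high probability every bin receives $t_jm/n\pm m^{2/3}$ balls of each type $j$. Put $\alpha=m^{-1/4}$. Then $P(Y=y)\le(1+\alpha)/n$ for all $y$. So, given any $Y=y$, there are at least $s_j$ balls of type $j$, each of conditional mass at least $w_j$, where
$$s_j=\max\{0,\lceil t_jm/n-m^{2/3}\rceil\},\qquad w_j=\frac{j}{2m(1+\alpha)} .$$

Build a noise variable with $s_j$ states of mass $w_j$ for each $j$. For every $y$, assign these states to distinct balls of the corresponding type in bin $y$, and output the $x$-coordinate of the ball. These states have total mass $1-O(\alpha)$.

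The remaining parts of the $n$ conditionals can be coupled with at most $n^2$ further states. To do so, repeatedly choose one positive entry in each conditional and remove the smallest of these masses from all of them. The further states contribute $O(\alpha\log n)=o(1)$ to the entropy. Since $s_jw_j\le jt_j/(2n)$,
$$\mathrm{MEC}(X|Y)\le\sum_j\frac{jt_j}{2n}\log\frac{2m}j+o(1)=H(X)+H(L|X)+\log\frac mn+o(1).\tag{10}$$

Both $H(X)$ and $H(Y)$ are at most $\log n$. Comparing (9) and (10), the reverse direction is cheaper under either criterion by at least $1-H(L|X)-o(1)\ge1/e-o(1)>1/3$. ∎

### D.2 Proof of Proposition 6.2

In the unconfounded model, give $X$ the noise $(L,E_X)$ and the same mechanism $f_X$. With probability at least $1-\binom{2m}2/n$, this mechanism is injective. In that case $L=\lambda(X)$ for a function $\lambda$ determined by $f_X$. Set $\lambda=0$ wherever it is not defined in this way.

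Give $Y$ the mechanism $f'_Y(x,e)=f_Y(x,\lambda(x),e)$. Conditionally on $f_X$, this function is uniformly random, so the unconfounded model has the required law. Whenever $f_X$ is injective, the two models generate the same pair $(X,Y)$. ∎
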